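# Complete Policy Regret in Markov Games with Consistent Adversaries: Minimax Rates and a Threshold at 1/m

Claude

*Autonomous unpublished manuscript*

**Abstract.** Against a consistent adversary with memory $m$, a learner in a Markov game can compete with the best fixed policy at a $\sqrt T$ rate (Nguyen-Tang and Arora, 2024). We determine how far this benchmark can be raised. For every $m\ge2$, we characterize, up to logarithmic factors, the minimax regret against the best *sequence* of policies. With horizon $H$, $S$ states, $A$ learner actions and enough adversary actions, it is $\tilde\Theta(\sqrt{H^3S^2A^mT})$. The dependence on $S$ is thus worse than in a Markov decision process, even though the rewards are known. We also find a threshold at a $1/m$ fraction of the optimal return. Any smaller fraction can be earned in polynomial time, with regret $\tilde\Theta(H^2SA^m)$. Any larger fraction requires regret $\tilde\Omega(H^2S^2A^m)$, and cannot be earned in polynomial time unless NP = RP.

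## 1 Introduction

An agent that interacts repeatedly with strategic opponents shapes their future behavior. Customers remember recent discounts, and taxpayers remember recent audits. Policy regret (Arora et al., 2012) accounts for this by evaluating each comparator against the responses that the comparator itself would have provoked.

Nguyen-Tang and Arora (2024) initiated the study of policy regret in Markov games. They showed that bounded memory and stationarity do not suffice for efficient learning. They then obtained $\sqrt T$ policy regret against *consistent* adversaries, whose response at a state and step depends only on what the learner's last $m$ policies prescribe there. They also asked whether such guarantees can be achieved in polynomial time.

Their comparator repeats one policy forever. When the opponent has memory, this can be a weak benchmark: a discount that is always offered may attract nobody. The strongest benchmark is the best sequence of policies, and regret against it is called *complete policy regret* (Malik et al., 2022). In this paper, we ask whether consistency is enough to compete with this benchmark, or with an $\alpha$ fraction of it.

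There is a natural guess. A consistent adversary turns each episode into a Markov decision process (MDP) whose actions are words of length $m$. The minimax regret of an MDP is $\tilde\Theta(\sqrt{H^3SAT})$, which suggests the rate $\sqrt{H^3SA^mT}$ and an algorithm based on dynamic programming. We show that both parts of this guess fail.

**Fundamental barriers.** Let $m\ge2$, let $B$ be the number of adversary actions, and define
$$D_0=HSA^m,\qquad D=\underbrace{HSA^m\min\{S,B\}}_{D_f}+\underbrace{HS^2A\min\{A^{m-1},B\}}_{D_P},$$
$$\Phi_\alpha(D,T)=H\min\Big\{T,\ \sqrt{DT},\ \frac{D}{1-\alpha}\Big\}.$$
Every positive fraction $\alpha$ costs regret $\tilde\Omega(\Phi_\alpha(D_0,T))$ (Theorem 1). Our main result is that every $\alpha>1/m$ costs $\tilde\Omega(\Phi_\alpha(D,T))$ (Theorem 2). The term $D_f$ is the cost of learning the opponent, and $D_P$ is the cost of learning the transitions. Earning a fraction $\alpha>1/m$ is also NP-hard, even when the game and the opponent are known (Theorem 3).

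**Matching algorithms.** Two algorithms show that these barriers are tight.

- **For $\alpha\le1/m$:** a polynomial-time reduction to an MDP has $\sqrt T$ regret at $\alpha=1/m$, and regret $\tilde O(HD_0/(1-\alpha m))$ below it (Theorem 4).
- **For general $\alpha\le1$:** an optimistic algorithm has regret $\tilde O(\Phi_\alpha(D,T))$ for all $\alpha$ simultaneously (Theorem 5).

Table 1 summarizes the results.

| Memory and fraction of the best sequence | Minimax regret | Polynomial time |
|---|---|---|
| $m=1$, $\alpha=1$ (an MDP; known) | $\tilde\Theta(\sqrt{H^3SAT})$ | Yes |
| $m\ge2$, $0<\alpha<1/m$ | $\tilde\Theta(H^2SA^m)$ | Yes |
| $m\ge2$, $1/m<\alpha<1$ | $\tilde\Theta(H^2S^2A^m)$ | No, unless NP = RP |
| $m\ge2$, $\alpha=1$ | $\tilde\Theta(\sqrt{H^3S^2A^mT})$ | No, unless NP = RP |

*Table 1: Results for fixed $\alpha$, $T\ge D$ and $B\ge\min\{S,A^{m-1}\}$, under Assumption 4.1. The theorems cover every $B\ge2$.*

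## 2 Related work

**Learning in Markov games.** The closest work is Nguyen-Tang and Arora (2024), whose model we adopt. It has been extended to function approximation (Nguyen-Tang and Arora, 2025) and to partial observability (Arora, 2026). All three papers use a fixed policy as the comparator. Bai et al. (2020) and Liu et al. (2022) prove computational hardness for external regret against opponents who may change their policies arbitrarily. Our hardness result uses a known opponent with a stationary, deterministic response.

For MDPs, the minimax regret is $\tilde\Theta(\sqrt{H^3SAT})$ (Azar et al., 2017; Domingues et al., 2021; Zhang et al., 2024). To our knowledge, this is the best lower bound previously stated in terms of $H$, $S$ and $A$ that applies to our problem. A factor $S^2$ is known to be necessary for reward-free exploration (Jin et al., 2020), where the learner must prepare for every reward function. Our learner faces a single known reward function.

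**Policy regret in online learning.** Malik et al. (2022) study complete policy regret in tallying bandits, and Liu et al. (2026) study adaptive opponents in repeated games. Regret against a fraction of the optimum goes back at least to Kakade et al. (2009). Our constructions use states that must rest between uses, an idea from blocking bandits (Basu et al., 2019). Our second algorithm follows the optimistic cycle approach of Ortner (2010) for deterministic MDPs.

**Estimating properties of distributions.** Deciding whether a distribution on $S$ points is close to uniform or far from it can require nearly $S$ samples (Valiant and Valiant, 2011; Canonne et al., 2022). We use the moment-matching method of this literature (Lepski et al., 1999), including the change of measure of Wu and Yang (2016), and prove the version that we need. Our contribution is to show that an opponent's memory forces such a problem on the learner at every state, step and word.

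## 3 Problem setup

**Markov games.** A game has a state space $\mathcal S$ of size $S$, horizon $H$, and action sets $\mathcal A=\{0,\dots,A-1\}$ and $\mathcal B=\{0,\dots,B-1\}$, with $A,B\ge2$. Each episode starts at a fixed state $s_1$. At step $h$, the learner plays $a_h$ and the adversary plays $b_h$. The learner receives $r_h(s_h,a_h,b_h)\in[0,1]$, and the state moves to $s_{h+1}\sim P_h(\cdot\mid s_h,a_h,b_h)$. The learner knows $r$ and observes all states and actions. She does not know $P$.

**Policies and value functions.** As in the algorithms of Nguyen-Tang and Arora (2024), the learner's class $\Pi$ consists of all deterministic Markov policies. She may choose her policy for each episode at random. The adversary uses Markov policies, which may be stochastic. We write $V_1^{\pi,\mu}(s_1)$ for the expected return of the pair $(\pi,\mu)$.

**Adaptive adversaries.** The *window* in episode $t$ is $W_t=(\pi^{t-m+1},\dots,\pi^t)$. For $t\le0$, we let $\pi^t$ be the policy that always plays $0$. A stationary adversary with memory $m$ plays the policy $f(W_t)$, for a fixed map $f$. The learner knows $m$ but not $f$.

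**Definition 1** (Consistent adversaries; Nguyen-Tang and Arora, 2024). The *word* of a window $W=(\pi^1,\dots,\pi^m)$ at $(h,s)$ is $(\pi^1_h(s),\dots,\pi^m_h(s))\in\mathcal A^m$. The adversary is *consistent* if $f(W)_h(\cdot\mid s)$ depends on $W$ only through this word.

An *instance* is a game together with a consistent adversary. The value of a window $W=(\pi^1,\dots,\pi^m)$ is $v(W)=V_1^{\pi^m,f(W)}(s_1)$.

**Definition 2** (Complete policy regret). Let
$$\mathrm{OPT}=\max_{\pi^1,\dots,\pi^T\in\Pi}\sum_{t=1}^Tv(W_t),$$
and let $\mathrm{ALG}$ be the expectation of the same sum under the learner's policies. For $\alpha\in(0,1]$, define $\mathrm{CPR}_\alpha(T)=\alpha\,\mathrm{OPT}-\mathrm{ALG}$.

No learner can earn more than $\mathrm{OPT}$, even if she knows the instance. Taking $\alpha=1$ and restricting the maximum to constant sequences gives expected policy regret. The following example shows how the two benchmarks differ.

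**Example 3.1** (Alternation and total variation). Let $m=H=2$. The first action $a$ leads to state $j$ with probability $p_a(j)$. There, the adversary grants reward $1$ exactly when the word is $(0,1)$. A fixed policy earns nothing after the first episode.

Each state can pay in only one of two consecutive episodes. If these episodes start with actions $a$ and $a'$, their total value is therefore at most
$$\sum_j\max\{p_a(j),p_{a'}(j)\}=1+d_{TV}(p_a,p_{a'}).$$
Alternating between two policies attains this value. Hence $\mathrm{OPT}=\frac T2\big(1+\max_{a,a'}d_{TV}(p_a,p_{a'})\big)$ for even $T$. The optimum depends on a nonlinear property of the transition probabilities, although each episode's value is linear in them.

**Additional notation.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\mathsf h^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. The letter $C$ denotes an absolute constant that may change between appearances. Tildes hide powers of $\log(DT)$, and hence also powers of $m\le\log_2D$. We read $D/(1-\alpha)$ as $\infty$ at $\alpha=1$. Polynomial time means polynomial in $H,S,A^m,B,T$.

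## 4 Fundamental barriers for competing with policy sequences

Our statistical lower bounds use a margin $\gamma$ and the following conditions on the problem size.

**Assumption 4.1.** We have $m\ge2$, $\gamma\in(0,1]$, $S\ge8$, $H\ge4\log_2S$, $HS\ge2^{12}m^2/\gamma$ and $T\ge4m/\gamma$.

Put $\kappa=(\gamma/m)^C/\log_2^6S$ for a sufficiently large $C$. We begin with the cost of searching through all steps, states and words.

**Theorem 1.** *Suppose Assumption 4.1 holds and $\gamma\le\alpha\le1$. For any learner, there is an instance on which $\mathrm{CPR}_\alpha(T)\ge\kappa\,\Phi_\alpha(D_0,T)$.*

This is the bound suggested by an MDP with $A^m$ actions. Once $\alpha$ exceeds $1/m$, the cost grows by a factor of up to $S$ in the dimension.

**Theorem 2.** *Suppose Assumption 4.1 holds and $1/m+\gamma\le\alpha\le1$. For any learner:*

1. *There is an instance on which $\mathrm{CPR}_\alpha(T)\ge\kappa\,\Phi_\alpha(D_f,T)$, even if the learner knows the game.*
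2. *There is an instance on which $\mathrm{CPR}_\alpha(T)\ge\kappa\,\Phi_\alpha(D_P,T)$, even if the learner knows the adversary.*

*In particular, the minimax regret is at least $\frac\kappa2\Phi_\alpha(D,T)$.*

The proofs are in Appendix A.2. The construction has up to $\Theta(S)$ paying states, called *fields*, each of which can be open only once in $m$ episodes. In every episode, the learner selects one of many distributions over the fields.

Most of these distributions are nearly uniform, so any $m$ of them compete for the same fields. One hidden group of $m$ distributions has nearly disjoint supports, and is worth almost $m$ times as much. We match moments so that recognizing this group takes about as many samples as there are fields. The learner must pay this cost for each group that she inspects. Adding a common uniform component to all the distributions then gives the $\sqrt T$ bound at $\alpha=1$.

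The same threshold governs computation.

**Theorem 3.** *Fix $m\ge2$, $\alpha>1/m$ and $\xi>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner guarantees $\mathrm{CPR}_\alpha(T)\le\mathrm{poly}(H,S)\,T^{1-\xi}$. This holds with $A=B=2$, even if the learner is given the game and the adversary. For $\alpha=1$, it holds with $H=O(\log m)$.*

The proof is in Appendix A.3.

**Remark 1** (Two policies suffice). The comparators in Theorems 1–3 have period $m$, and an adversary with memory $2$ also has memory $m$ for every $m\ge2$. So competing with alternations of just two policies is already NP-hard. It also costs $\tilde\Omega(\sqrt{H^3S^2AT})$ for large $T$, even when $B=2$.

Fixed comparators meet neither barrier. Constant words define an MDP with $A$ actions. One can run a low-switching MDP algorithm (Zhang et al., 2020) on it and discard $m-1$ episodes after each switch.

## 5 Algorithms for competing with policy sequences

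We first show that the fraction $1/m$ can be earned efficiently. We then match Theorem 2 without a constraint on computation.

### 5.1 Fractions $\alpha\le1/m$

**Algorithm.** Consider the MDP whose actions are words. Playing $w$ at $(h,s)$ means that the learner plays the last letter of $w$ and the adversary responds to $w$. A deterministic policy of this MDP is a window $W$, and its value is $v(W)$.

Algorithm 1 runs the MVP algorithm of Zhang et al. (2024) on this MDP. Whenever MVP selects a window, the learner plays its $m$ policies in order and gives the last trajectory to MVP.

**Theoretical guarantee.**

**Theorem 4.** *Algorithm 1 runs in polynomial time. For every instance and every $\alpha\le1/m$,*
$$\mathrm{CPR}_\alpha(T)=\tilde O\Big(H\min\Big\{\sqrt{D_0T},\ \frac{D_0}{1-\alpha m}\Big\}\Big).$$

Algorithm 1 uses only one episode in every $m$ to earn reward. By Theorem 3, no polynomial-time learner can guarantee a larger fraction unless NP = RP.

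### 5.2 Any fraction $\alpha\le1$

We describe an episode as a sequence of draws from unknown distributions $p_c$, indexed by *cells* $c$. Cell $c$ has $d_c$ outcomes, and we put $d=\sum_cd_c$. We use one of two descriptions.

- If $B\ge\min\{S,A^{m-1}\}$, the cells are the triples $(h,s,w)$. An outcome consists of the next state and a bit, which the learner draws with mean equal to her reward. Here $d=2HS^2A^m\le2D$.
- Otherwise, there are cells $(h,s,w)$ with outcome $b$, and cells $(h,s,a,b)$ with outcome $s'$. Here $d=HSA^mB+HS^2AB=D$.

In both descriptions, the window and the earlier outcomes determine the next cell, and no cell is drawn twice in an episode. Moreover, $v(W)$ is the mean of a known function $G\in[0,H]$ of the window and the outcomes. Any model $q=(q_c)$ therefore defines values $v_q(W)$.

Form the directed graph on $\Pi^{m-1}$ in which each window is an edge from its first $m-1$ policies to its last $m-1$. Policy sequences are walks in this graph. Let $\rho(q)$ be the largest average of $v_q$ over a closed walk. This maximum is attained on a simple cycle.

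**Algorithm.** Put $\iota=\log(2dT)$. Algorithm 2 repeats the following epoch until $T$ episodes have been played.

1. For each cell, let $N_c$ be the number of recorded outcomes and $\hat p_c$ their empirical distribution. Keep these fixed during the epoch.
2. Choose $q$ to maximize $\rho(q)$, subject to $\mathsf h^2(\hat p_c,q_c)\le3d_c\iota/N_c$ for all cells with $N_c>0$.
3. Take an optimal cycle for $q$. Start it where the partial sums of $v_q-\rho(q)$ are smallest, so that every initial segment has average at least $\rho(q)$.
4. Play the $m-1$ policies of the starting vertex, and record nothing.
5. Follow the cycle and record all outcomes. End the epoch after the first episode in which some cell reaches $\max\{N_c,1\}$ new records.

**Theoretical guarantee.**

**Theorem 5.** *On every instance, Algorithm 2 satisfies*
$$\sqrt{\mathrm{OPT}}-\sqrt{\mathrm{ALG}}\le18\,\iota\sqrt{Hd}.$$
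*Consequently, $\mathrm{CPR}_\alpha(T)=O\big(\Phi_\alpha(D,T)\log^2(DT)\big)$ for all $\alpha\in(0,1]$ simultaneously.*

Theorems 2 and 5 show that the minimax complete policy regret is $\tilde\Theta(H\min\{T,\sqrt{DT}\})$ for every $B\ge2$. The proofs of Theorems 4 and 5 are in Appendix B.

## 6 Discussion

Consistency permits $\sqrt T$ regret against arbitrary policy sequences. Relative to fixed comparators, the cost is larger in both the number of actions and the number of states. The additional factor of $S$ and the computational hardness appear at the same fraction $1/m$ of the optimum.

Several questions remain. First, we have not determined the statistical rate exactly at $\alpha=1/m$, or the sharp dependence on the margin $\gamma$. Second, our bounds differ by logarithmic factors. In distribution estimation, a logarithmic saving over learning the whole distribution is possible, and we do not know whether the same holds here. Third, one may try to avoid the factor $A^m$ by assuming that responses depend only on the current action and how often it occurs in the word, as in tallying bandits. The adversary in Theorem 3 already has this form, so efficient computation would need a different restriction.

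## Appendix A. Missing proofs for Section 4

### A.1 Support lemmas

We first construct two random variables with equal moments. One is close to the constant $1$, and the other is usually zero.

**Lemma A.1.** *Let $L\ge1$ be an integer, $\eta\in(0,1/2]$ and $\lambda=2L^2/\eta^2$. There are random variables $X_0,X_1\in[0,\lambda]$ with mean $1$ and the same first $L$ moments, such that*
$$\mathbb E(X_0-1)_+\le7\eta\qquad\text{and}\qquad\Pr(X_1>0)\le\eta.$$

*Proof.* Let $\mathcal Y=\{\eta,1^2,2^2,\dots,L^2\}$. By Lagrange interpolation, every polynomial $F$ of degree at most $L$ satisfies
$$F(0)=\sum_{y\in\mathcal Y}a_yF(y),\qquad a_y=\prod_{y'\in\mathcal Y\setminus\{y\}}\frac{y'}{y'-y}.$$
We have $a_\eta>0$. For $k\in[L]$,
$$|a_{k^2}|=\frac{\eta}{k^2-\eta}\cdot\frac{2(L!)^2}{(L-k)!\,(L+k)!}\le\frac{4\eta}{k^2}.$$
So the negative coefficients have total absolute value at most $7\eta$.

Consider two measures. The first puts mass $1$ at $0$ and mass $(-a_y)_+$ at each $y\in\mathcal Y$. The second puts mass $(a_y)_+$ at each $y\in\mathcal Y$. Their moments of orders $0,\dots,L$ agree. Normalizing gives random variables $Y_0,Y_1\in[0,L^2]$ with the same first $L$ moments, such that $\Pr(Y_0\ne0)\le7\eta$ and $Y_1\ge\eta$.

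Put $V_i=1+Y_i/\eta^2\in[1,\lambda]$. Given $V_i$, let $X_i$ equal $V_i$ with probability $1/V_i$, and $0$ otherwise. Then $\mathbb EX_i^k=\mathbb EV_i^{k-1}$ for $k\ge1$, which proves the claims about moments. Finally,
$$\mathbb E(X_0-1)_+=\mathbb E[1-1/V_0]\le7\eta,\qquad\Pr(X_1>0)=\mathbb E[1/V_1]\le\eta.\qquad\square$$

Next we build priors on matrices. Given integers $m\ge2$ and $n\ge1$, and $\delta\in(0,1/4]$, set
$$L=\Big\lceil\log_2\frac{mn}\delta\Big\rceil,\quad\eta=\frac{\delta^2}{7m},\quad\lambda=\frac{2L^2}{\eta^2},\quad n_0=\frac{2m\lambda}{\delta^3},\quad\Lambda=\frac{mn_0}{\delta^2}.\tag{1}$$
Note that $m\le\lambda\le\Lambda$ and $\Lambda\ge4$. Given $u_0,\epsilon>0$ and $U\in[0,\lambda]^{m\times n}$, a *sample from row $i$* is a pair $(j,z)$, where $j$ is uniform on $[n]$ and $z\sim\mathrm{Ber}(u_0+\epsilon U_{ij})$.

**Lemma A.2.** *Let $M\ge1$ be an integer, and suppose that*
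$$u_0\le\frac14,\qquad\epsilon\lambda\le\frac14,\qquad\omega:=\frac{2\epsilon^2\lambda^2}{u_0}\le\frac n{M\Lambda}.\tag{2}$$
*There are priors $\nu_0,\nu_1$ on $[0,\lambda]^{m\times n}$ with the following properties.*

*(a) Under $\nu_0$, every row satisfies $\frac1n\sum_j(U_{ij}-1)_+\le\delta$. If $n=1$, then $U=0$.*

*(b) Under $\nu_1$, every row has average at most $m$, and $\frac1n\sum_j\max_iU_{ij}\ge m(1-2\delta)$.*

*(c) Draw $U$ from a prior, and then $M$ independent samples from each row. The laws of the samples under $\nu_0$ and $\nu_1$ are within total variation distance $3\delta$.*

*Proof.* Suppose first that $n<n_0$, which includes $n=1$. Let all entries equal $0$ under $\nu_0$ and $m$ under $\nu_1$. Then (a) and (b) hold. The $\chi^2$-divergence of $\mathrm{Ber}(u_0+\epsilon m)$ from $\mathrm{Ber}(u_0)$ is at most $\omega$. The KL divergence between the two sample laws is therefore at most $mM\omega\le mn_0/\Lambda=\delta^2$. Pinsker's inequality gives (c).

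Now let $n\ge n_0$. For $i\in\{0,1\}$, let $\bar\nu_i$ have independent entries distributed as $X_i$ from Lemma A.1.

**The sample laws are close.** Condition on the sampled column indices, whose law does not depend on the prior. The bits belonging to different entries are then independent. Consider an entry sampled $k$ times. Under $\bar\nu_i$, the density of its bits with respect to $\mathrm{Ber}(u_0)^{\otimes k}$ is
$$\mathbb E\prod_{l=1}^k(1+\theta_i\chi_l),\qquad\theta_i=\frac{\epsilon X_i}{\sqrt{u_0(1-u_0)}},\qquad\chi_l=\frac{z_l-u_0}{\sqrt{u_0(1-u_0)}},$$
where the expectation is over $X_i$. The products $\prod_{l\in I}\chi_l$, for $I\subseteq[k]$, are orthonormal under the reference law. Also, $\theta_0,\theta_1\in[0,\sqrt\omega]$ have the same first $L$ moments. By Cauchy–Schwarz, the squared total variation distance for this entry is at most
$$\sum_{r>L}\binom kr\big(\mathbb E\theta_0^r-\mathbb E\theta_1^r\big)^2\le\sum_{r>L}\binom kr\omega^r.$$
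Since $k\sim\mathrm{Bin}(M,1/n)$, we have $\mathbb E\binom kr\le(M/n)^r$. As $M\omega/n\le1/4$, the expectation of the last sum is at most $4^{-L}$. Jensen's inequality and a sum over the entries bound the distance between the full sample laws by $mn2^{-L}\le\delta$.

**Conditioning.** Under $\bar\nu_0$, Markov's inequality shows that (a) fails with probability at most $7m\eta/\delta=\delta$.

Under $\bar\nu_1$, each row average has mean $1$ and variance at most $\lambda/n$. So some row average exceeds $m$ with probability at most $m\lambda/n$. Moreover,
$$\mathbb E\max_iU_{ij}\ge\sum_i\mathbb E\big[U_{ij}\mathbf 1\{U_{i'j}=0\text{ for all }i'\ne i\}\big]\ge m(1-m\eta)\ge m(1-\delta),$$
and $\mathbb E\max_iU_{ij}^2\le m\lambda$. By Chebyshev's inequality, (b) fails with probability at most
$$\frac{m\lambda}n+\frac{\lambda}{nm\delta^2}\le\frac{2m\lambda}{n\delta^2}\le\delta.$$
Let $\nu_0$ be $\bar\nu_0$ conditioned on (a), and let $\nu_1$ be $\bar\nu_1$ conditioned on (b). Each conditioning changes the sample law by at most $\delta$, which proves (c). $\square$

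### A.2 Proof of Theorems 1 and 2

Let $\beta=0$ for Theorem 1 and $\beta=1$ for Theorem 2, so that $\alpha\ge\beta/m+\gamma$. Divide the episodes into $K=\lceil T/m\rceil$ consecutive blocks of length $m$, the last of which may be shorter. Set
$$\delta=\frac\gamma{32m},\qquad\alpha'=\alpha\,\frac{K-2}K.$$
Since $K\ge T/m\ge4/\gamma$,
$$\alpha'\ge\frac\beta m+\frac\gamma2,\qquad0<1-\alpha'\le1-\alpha+\frac{2m}T.\tag{3}$$

**The game.** We use the waiting state and tree of Domingues et al. (2021). Let $\ell$ be the largest power of two that is at most $S/4$, and let $H_0=\lfloor H/4\rfloor$. The states are a waiting state $s_1$, a binary tree with $\ell$ leaves, $n\le S/4$ *fields*, and two absorbing states called *good* and *dead*. This uses $2\ell+n+2\le S$ states. The reward is $1$ in the good state and $0$ elsewhere.

The learner leaves the waiting state for the root by playing $1$, and is forced to leave at step $H_0$. In the tree, action $0$ moves left and every other action moves right. Her policy thus selects a *site*, meaning a leaf together with the step at which it is reached. There are $H_0\ell\ge HS/64$ sites.

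From a site, the state moves to a field or to the dead state, as specified below. A field keeps its state until step $h^*=H_0+\log_2\ell+2\le H/2$. We call field $j$ *open* if the word at $(h^*,j)$ is $(0,\dots,0,1)$. At step $h^*$, the adversary plays $1$ in an open field, which leads to the good state. In any other field it plays $0$, which leads to the dead state. Outside the sites and this step, the adversary always plays $0$.

Reaching an open field earns $R=H-h^*\ge H/2$. If a field is open in episode $t$, its action was $0$ in the preceding $m-1$ episodes, so it was not open in any of them. Hence **each field is open at most once per block**.

**Arms and groups.** Fix a set of words $\mathcal W\subseteq\mathcal A^m$, and form $\lfloor H_0\ell/m\rfloor$ disjoint $m$-tuples of sites. A *group* is one such tuple $(x_1,\dots,x_m)$ together with a word $w\in\mathcal W$. Its $i$-th *arm* is the pair $(x_i,w)$. An episode visits this arm if it reaches $x_i$ while the word there is $w$.

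Each group has a matrix $U\in[0,\lambda]^{m\times n}$. Its $i$-th arm leads to field $j$ with probability $(u_0+\epsilon U_{ij})/n$, and to the dead state otherwise. Pairs of a site and a word that belong to no group lead to the dead state. We realize these probabilities with a consistent adversary as follows.

- *Theorem 2, part 1.* Take $\mathcal W=\mathcal A^m$ and $n=\min\{\lfloor S/4\rfloor,B-1\}$. The adversary draws $b\in\{0,\dots,n\}$ with the required probabilities. The game moves to field $b$, or to the dead state if $b=0$. The game does not depend on the matrices.
- *Theorem 2, part 2.* Take $n=\lfloor S/4\rfloor$ and $\mathcal W=\mathcal W'\times\mathcal A$, where $\mathcal W'\subseteq\mathcal A^{m-1}$ has size $\min\{A^{m-1},B-1\}$. Number the elements of $\mathcal W'$ from $1$. The adversary plays the number of the word's first $m-1$ letters, or $0$ if they are not in $\mathcal W'$. The pair $(a,b)$ then identifies each word in $\mathcal W$, and the kernel $P$ supplies the required probabilities. The adversary does not depend on the matrices.
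- *Theorem 1.* Use the first construction with $n=1$.

Let $D_*$ be $D_f$, $D_P$ or $D_0$, respectively. By Assumption 4.1, the number $N$ of groups satisfies
$$N\ge\frac{HS|\mathcal W|}{128m}\ge\frac1\delta,\qquad Nn\ge\frac{D_*}{2^{11}m}.\tag{4}$$

**Parameters.** Take $\lambda$ and $\Lambda$ from (1), and set
$$M=\Big\lceil\frac T{N\delta}\Big\rceil,\qquad\epsilon=\frac\gamma{16\Lambda^3}\min\Big\{1,\sqrt{\frac nM},\frac n{M(1-\alpha')}\Big\},\qquad u_0=\min\Big\{\frac14,\frac{\epsilon\gamma}{8(1-\alpha')}\Big\}.$$
Then $\epsilon\lambda\le1/4$ and
$$\omega=\max\big\{8\epsilon^2\lambda^2,\ 16\epsilon\lambda^2(1-\alpha')/\gamma\big\}\le\frac n{M\Lambda},$$
so (2) holds. Choose a special group $g$ uniformly at random. Draw its matrix from $\nu_1$, and draw all other matrices independently from $\nu_0$. It suffices to bound the average regret over this random instance.

**The comparator.** Let the special group have sites $x_1,\dots,x_m$, word $w$ and matrix $U$. For each field $j$, choose $i(j)\in\arg\max_iU_{ij}$. Define a sequence of policies with period $m$:

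- In episodes $t\equiv i\pmod m$, navigate to $x_i$.
- At $x_i$, repeat the letters of $w$ with the phase that makes the word equal $w$ in those episodes.
- At $(h^*,j)$, play $1$ when $t\equiv i(j)\pmod m$, and $0$ otherwise.

These rules concern different entries of the policy, so they are compatible. Each of the blocks $2,\dots,K-1$ has value $\frac Rn\sum_j(u_0+\epsilon\max_iU_{ij})$. By Lemma A.2(b),
$$\alpha\,\mathrm{OPT}\ge RK\alpha'\big(u_0+\epsilon m(1-2\delta)\big).\tag{5}$$

**The learner rarely visits the special group.** Let $T_g$ count the episodes that visit an arm of group $g$. Give each arm a list of independent samples from its row. Its $k$-th visit uses the $k$-th sample $(j,z)$, and moves to field $j$ if $z=1$ and to the dead state otherwise. All observations are determined by these lists and the learner's policies.

Define $\psi_g=T_g$ if $T_g\le M$, and $\psi_g=T$ otherwise. To compute $\psi_g$, it suffices to simulate the interaction until the $(M+1)$-th visit to $g$. So $\psi_g$ depends on the lists of group $g$ only through their first $M$ samples.

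Write $\mathbb E_g$ for expectation when $g$ is special, and $\mathbb E_0$ for expectation when every matrix is drawn from $\nu_0$. Lemma A.2(c) gives
$$\mathbb E_gT_g\le\mathbb E_g\psi_g\le\mathbb E_0\psi_g+3\delta T.$$
At most $T/M$ groups are visited more than $M$ times, so $\sum_g\psi_g\le T+T^2/M$. By (4) and the choice of $M$,
$$\frac1N\sum_g\mathbb E_gT_g\le\frac TN+\frac{T^2}{NM}+3\delta T\le5\delta T.\tag{6}$$

**The learner's return.** Let $U^t$ be the row of the arm visited in episode $t$, with $U^t=0$ if no arm is visited. Let $o_{tj}$ indicate that field $j$ is open in episode $t$. Since $\sum_to_{tj}\le K$,
$$\begin{aligned}\sum_tv(W_t)&\le\frac Rn\sum_{t,j}o_{tj}(u_0+\epsilon U^t_j)\\&\le RK(u_0+\epsilon\beta)+\frac{R\epsilon}n\sum_{t,j}(U^t_j-\beta)_+\\&\le RK(u_0+\epsilon\beta)+R\epsilon(\delta T+mT_g).\end{aligned}$$
The last step uses Lemma A.2(a) for the ordinary groups and (b) for the special group. When $\beta=0$, we have $n=1$, so the ordinary rows are zero.

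Combine this bound with (5), (6) and $T\le Km$. The average regret is at least
$$RK\Big[\epsilon m\Big(\alpha'-\frac\beta m-3\delta-5m\delta\Big)-(1-\alpha')u_0\Big]\ge RK\Big[\frac{\epsilon m\gamma}4-\frac{\epsilon\gamma}8\Big]\ge\frac{\gamma H\epsilon T}{16}.\tag{7}$$
Here we used (3) and $3\delta+5m\delta\le8m\delta=\gamma/4$.

**Conclusion.** Put $D'=Nn\delta/2$. Since $M\le\max\{1,2T/(N\delta)\}$, we have $n/M\ge\min\{1,D'/T\}$. Thus
$$\epsilon T\ge\frac\gamma{16\Lambda^3}\min\Big\{T,\sqrt{D'T},\frac{D'}{1-\alpha'}\Big\}.$$
Recall that $m/\gamma\ge2$, so powers of $m/\gamma$ absorb absolute constants. By (4), $D'\ge(\gamma/m)^CD_*$. By (1), $\Lambda\le(m/\gamma)^C\log_2^2S$. Finally, (3) and $D_*\ge2m$ give
$$\frac{D_*}{1-\alpha'}\ge\frac12\min\Big\{\frac{D_*}{1-\alpha},T\Big\}.$$
So (7) is at least $\kappa\,\Phi_\alpha(D_*,T)$, and some instance in the support attains this bound. The last statement of Theorem 2 follows from $\max\{D_f,D_P\}\ge D/2$. $\square$

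### A.3 Proof of Theorem 3

We reduce from Set Splitting. The input is a hypergraph $(\mathcal V,\mathcal E)$ with edges of size two or three. Deciding whether its vertices have a two-coloring with no monochromatic edge is NP-complete (Garey and Johnson, 1979, problem SP4). Put $\gamma=\alpha-1/m$ and $J=\lceil2m|\mathcal E|\log(2/\gamma)\rceil$.

**The game.** An episode consists of $J$ consecutive stages. Each stage starts from a single state and proceeds as follows.

1. The learner chooses a *role* $i\in[m]$, through a binary tree of depth $\lceil\log_2m\rceil$.
2. The game draws $j\in[m]\setminus\{i\}$ and $e\in\mathcal E$ uniformly, and moves to the state $(\{i,j\},e)$.
3. The learner chooses a vertex $x\in e$, through a binary tree of depth two, and moves to the field $(\{i,j\},x)$.
4. The field is open if its word at this step is $(0,\dots,0,1)$. In that case the adversary plays $1$ and the stage is passed. Otherwise it plays $0$ and the game enters an absorbing dead state.

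Passing the last stage gives reward $1$, and all other rewards are zero. The instance has polynomial size, the adversary is consistent, and $A=B=2$. Take $T$ to be a multiple of $m$, and let $X=\frac1T\sum_tv(W_t)\in[0,1]$.

**If a coloring exists, then $\mathrm{OPT}=T$.** For each pair $i<j$, assign the field $(\{i,j\},x)$ to role $i$ if $x$ has the first color, and to role $j$ otherwise. In episodes $t\equiv i\pmod m$, choose role $i$ and play $1$ exactly in the fields assigned to $i$. These fields are then open. Every edge contains both colors, so the learner can always move to one of them. Every episode has value $1$.

**If no coloring exists, then $X\le1/m+\gamma/2$ for every sequence.** Consider two episodes $t\ne t'$ in the same block of length $m$, and fix a stage. Choose a pair $\{i,j\}$ that contains the roles of both episodes. Let $O$ and $O'$ be the sets of vertices whose fields for this pair are open in episodes $t$ and $t'$.

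The sets $O$ and $O'$ are disjoint. If both met every edge, then $O$ and its complement would give a valid coloring. So one of them misses an edge, and the corresponding episode fails this stage with conditional probability at least $1/(m|\mathcal E|)$.

An episode's value is the product of its conditional probabilities of passing the stages. Therefore
$$v(W_t)\,v(W_{t'})\le\Big(1-\frac1{m|\mathcal E|}\Big)^J\le\Big(\frac\gamma2\Big)^2.$$
At most one episode in each block has value above $\gamma/2$, which proves the claim.

**The decision procedure.** Suppose that a learner as in the theorem exists. Choose a polynomially large $T$ for which her regret bound is at most $\gamma T/4$. Simulate her, compute $X$ from her policies by dynamic programming, and accept if $X>1/m+\gamma/2$.

Without a coloring, the procedure never accepts. With a coloring, $\mathbb EX\ge1/m+3\gamma/4$, so it accepts with probability at least $\gamma/4$. Repetition places Set Splitting in RP.

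For $\alpha=1$, take $J=1$, so that $H=O(\log m)$. Without a coloring, $X\le1-1/(m^2|\mathcal E|)$. With a coloring, a polynomially large $T$ gives $\mathbb E[1-X]\le1/(2m^2|\mathcal E|)$. By Markov's inequality, $X>1-1/(m^2|\mathcal E|)$ then holds with probability at least $1/2$. $\square$

## Appendix B. Missing proofs for Section 5

### B.1 Support lemmas

We use two published results.

**Lemma B.1** (Zhang et al., 2024, Theorem 2). *Consider an episodic MDP with $S$ states, $A$ actions, horizon $H$, rewards in $[0,1]$ and optimal value $v^\star$. The expected regret of MVP over $K$ episodes is $O\big(\sqrt{SAH^2Kv^\star}\log^5(SAHK)\big)$.*

MVP plays deterministic Markov policies, which it computes by optimistic value iteration in polynomial time.

**Lemma B.2** (Cover and Thomas, 2006, Theorem 11.2.1). *Let $\hat p$ be the empirical distribution of $N$ independent draws from a distribution $p$ on $k$ points. Then $\Pr(\mathrm{KL}(\hat p\,\|\,p)>x)\le(N+1)^ke^{-Nx}$.*

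Versions of the next inequality appear in Jayram (2009) and Foster et al. (2021). We include a short proof.

**Lemma B.3.** *Let $P$ and $Q$ be laws of a sequence of $k$ outcomes from finite sets, given by conditional distributions $p_i$ and $q_i$ of the $i$-th outcome given the past. Then $\mathsf h^2(P,Q)\le10\,\mathbb E_P\sum_i\mathsf h^2(p_i,q_i)$.*

*Proof.* All expectations are under $P$. Let $Z_i$ be the square root of the likelihood ratio of $Q$ to $P$ on the first $i$ outcomes, with $Z_0=1$. Given the past, $Z_i$ has mean $Z_{i-1}(1-\mathsf h^2(p_i,q_i)/2)$. Let $\tau$ be the first $i$ with $Z_i>2$, or $k$ if there is none. Then
$$\Delta:=2-2\mathbb EZ_\tau=\mathbb E\sum_{i\le\tau}Z_{i-1}\mathsf h^2(p_i,q_i)\le2\,\mathbb E\sum_i\mathsf h^2(p_i,q_i).$$
Since $Z_i^2$ is a supermartingale, $\mathbb E(Z_\tau-1)^2\le\Delta$. Also, $z\le2(z-1)^2$ for $z\ge2$. Hence
$$\mathsf h^2(P,Q)=\Delta+2\mathbb E[Z_\tau-Z_k]\le\Delta+2\mathbb E\big[Z_\tau\mathbf 1\{Z_\tau>2\}\big]\le5\Delta.\qquad\square$$

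### B.2 Proof of Theorem 4

In the MDP on words, the reward and the next state are correlated through the adversary's action. To fit the setting of Lemma B.1, split each step into two. The first half moves to $(s',z)$, where $z$ is a bit that the learner draws with mean equal to her reward. The second half pays $z$ and moves to $s'$, whatever the action.

This MDP has at most $3S$ states, $A^m$ actions, horizon $2H$ and deterministic rewards. Its optimal value is $v^\star=\max_Wv(W)$.

Algorithm 1 gives MVP $K=\lfloor T/m\rfloor$ episodes, and all other episodes have nonnegative value. By Lemma B.1,
$$\mathrm{ALG}\ge Kv^\star-\sqrt{\Gamma_0Kv^\star},\qquad\Gamma_0=\tilde O(HD_0).$$
For $\alpha\le1/m$, we have $\alpha\,\mathrm{OPT}\le\alpha Tv^\star\le\alpha mKv^\star+H$. Therefore
$$\mathrm{CPR}_\alpha(T)\le H+\sqrt{\Gamma_0Kv^\star}-(1-\alpha m)Kv^\star\le H+\min\Big\{\sqrt{\Gamma_0HT},\ \frac{\Gamma_0}{4(1-\alpha m)}\Big\}.\qquad\square$$

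### B.3 Proof of Theorem 5

**Confidence sets.** The recorded outcomes of a cell can be generated in advance as independent draws from $p_c$. Let $E$ be the event that, for every cell and every $N\le T$, the empirical distribution of the first $N$ draws satisfies $\mathsf h^2(\hat p_c,p_c)\le3d_c\iota/N$.

Since $\mathsf h^2\le\mathrm{KL}$, Lemma B.2 and a union bound give $\Pr(E^c)\le dTe^{-2\iota}\le1/T$. On $E$, the true model $p$ is feasible in every epoch. The chosen model $q$ then satisfies
$$\rho(q)\ge\rho(p),\qquad\mathsf h^2(p_c,q_c)\le\frac{12d_c\iota}{\max\{N_c,1\}}\quad\text{for all }c.\tag{8}$$

**Optimism.** Any walk of length $T$ can be closed with $m-1$ further edges, and values are nonnegative. Hence $\mathrm{OPT}\le(T+m-1)\rho(p)$.

Each completed epoch doubles some count or raises it from zero. The number $J$ of epochs therefore satisfies $J+1\le2+d(1+\log_2T)\le2d\iota$. Also, $m\le\log_2d\le3\iota/2$.

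Let $\mathcal T$ be the set of recorded episodes, and let $q^t$ be the model used in episode $t$. By step 3 of the algorithm and (8), on $E$ we have
$$\sum_{t\in\mathcal T}v_{q^t}(W_t)\ge|\mathcal T|\rho(p)\ge\mathrm{OPT}-(m-1)(J+1)H\ge\mathrm{OPT}-3Hd\iota^2.$$
Since $\Pr(E^c)\,\mathrm{OPT}\le H$,
$$\mathbb E\Big[\mathbf 1_E\sum_{t\in\mathcal T}v_{q^t}(W_t)\Big]\ge\mathrm{OPT}-4Hd\iota^2.\tag{9}$$

**Estimation error.** Let $P^t$ and $Q^t$ be the laws of the outcomes for window $W_t$ under $p$ and $q^t$. The $i$-th record of a cell is made in an epoch for which $i\le2\max\{N_c,1\}$. Thus
$$\sum_{t\in\mathcal T}\ \sum_{c\text{ drawn in episode }t}\frac{d_c}{\max\{N_c,1\}}\le2d(1+\log T)\le2d\iota.$$
Whether $t\in\mathcal T$ is decided before episode $t$ starts. Lemma B.3 and (8) therefore give
$$\mathbb E\Big[\mathbf 1_E\sum_{t\in\mathcal T}\mathsf h^2(P^t,Q^t)\Big]\le240\,d\iota^2.\tag{10}$$

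**Conclusion.** Since $G\in[0,H]$, the triangle inequality for the vectors $\sqrt{GQ^t}$ and $\sqrt{GP^t}$ gives
$$\sqrt{v_{q^t}(W_t)}\le\sqrt{v(W_t)}+\sqrt H\,\mathsf h(P^t,Q^t).$$
Apply Minkowski's inequality over $t$ and the randomness of the interaction. By (9) and (10),
$$\sqrt{\mathrm{OPT}}\le\sqrt{\mathrm{ALG}}+(\sqrt{240}+2)\,\iota\sqrt{Hd}\le\sqrt{\mathrm{ALG}}+18\,\iota\sqrt{Hd}.$$
With $\Gamma=18^2Hd\iota^2$, this implies $\mathrm{ALG}\ge\mathrm{OPT}-2\sqrt{\Gamma\,\mathrm{OPT}}$. Hence
$$\mathrm{CPR}_\alpha(T)\le2\sqrt{\Gamma\,\mathrm{OPT}}-(1-\alpha)\mathrm{OPT}\le\min\Big\{2\sqrt{\Gamma HT},\ \frac\Gamma{1-\alpha}\Big\}.$$
The bounds $d\le2D$ and $\mathrm{CPR}_\alpha(T)\le HT$ complete the proof. $\square$
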